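# Minimax Priors for Tree Models: Mean Curvature and the FSM Closure

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask where a prior must lie if its Bayes mixture is to attain the minimax coding regret of a tree model. A model obtained by tying states of a Markov chain can carry such a prior if and only if it contains the FSM closure of the tree. For every such model containing the target, we determine the best attainable regret through the constant term. Nevertheless, no extra parameter is needed: it suffices to move the Jeffreys prior off the tree model by 1/(2n) times its mean curvature vector. No shorter displacement works, and every minimax prior within O(1/n) of the model has this displacement as its mean.**

## I. Introduction

This paper concerns Bayes mixtures for coding a string $x^n$ when the target class is a tree model [13] and the criterion is the worst case regret over all strings.

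Takeuchi and Barron [8] showed that a tree model with $d$ parameters and Fisher information $J$ has minimax regret

$$\frac d2\log\frac n{2\pi}+\log\int|J(u)|^{1/2}du+o(1).\tag{1}$$

For FSMX models, whose contexts are the states of a finite state machine, this value is attained by the Jeffreys mixture with a boundary modification [8], [11], [14]. The other tree models are curved [10], [12]. For them, the strategy of [8] places some prior mass on a larger FSMX model, such as the FSM closure [5], which can have on the order of $d^2$ parameters. The general theory in [9] adds $d^2$ tilting parameters, and also discusses informally a version with $d$.

We ask how much of this enlargement is necessary, and give three answers.

- *Memory.* The whole FSM closure is needed. Tying any two of its states raises the constant term of the regret, by an amount that we determine (Theorem 4).
- *Dimension.* No extra parameter is needed. A displaced copy of the model suffices (Theorem 3). This also holds for a class of smooth i.i.d. families (Theorem 2).
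- *Distance.* The prior must leave the model by $1/(2n)$ times the length of the mean curvature vector, and this is sharp (Theorem 5). If only mass $\epsilon_n\to0$ may leave the model, distance $\delta_n$ suffices exactly when $\log(1/\epsilon_n)=o(n\delta_n)$ (Theorem 6).

The curvature results of [10], [12] do not imply our converses, because only the trace of the curvature turns out to matter. Theorem 1 shows that this trace already distinguishes all the states of the closure.

Several ingredients have precedents. Tilting by the empirical Fisher information $\hat J$, and the observation that only strings with $|\hat J|>|J|$ cause trouble, come from [9]. Finitely many small tilts are used for two-part codes in [6]. Shifts of order $1/n$ out of a model were used by Komaki [3] to improve predictive risk, and by Grünwald and Kotłowski [1] to repair plug-in codes. Those shifts act on estimates, whereas ours acts on the prior.

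## II. Preliminaries

Let $\mathcal X=\{0,\dots,D\}$ with $D\ge1$. A context tree $T$ is a nonempty finite set of strings closed under taking postfixes, so it contains the null string $\lambda$. Its set of contexts is $\partial T=\{xs:x\in\mathcal X,\ s\in T\}\setminus T$. Put $\ell=|\partial T|$ and $d=D\ell$.

Fix any $k\ge\max_{s\in\partial T}|s|$, and call the elements of $\mathcal X^k$ *states*. Each state ends in exactly one context, so $\partial T$ defines a partition of the states. Two states have the same context iff they have a common postfix outside $T$.

The FSM closure $\bar T$ is the set of all substrings of elements of $T$. The tree is FSMX iff $T=\bar T$.

*Example 1:* Let $D=1$ and let $T$ consist of the postfixes of $0^m1^m$. Then $T$ has $2m+2$ contexts, while $\bar T=\{0^i1^j:0\le i,j\le m\}$ has $(m+1)^2+1$.

Let $\mathcal W$ be the set of all transition probabilities $w=(w_{x|t})$, $t\in\mathcal X^k$, and let $\mathcal W^\circ$ consist of the strictly positive ones. For a partition $\Pi$ of the states, $\mathcal W(\Pi)$ consists of those $w$ whose rows $w_t$ agree within each block. These models, also called sparse Markov chains [2], include all tree models of depth at most $k$.

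Our target is $\mathcal U=\mathcal W(\partial T)$, with Lebesgue measure $du$ in the coordinates $u_{x|s}$, $x\ne0$. Put $\mathcal U^\circ=\mathcal U\cap\mathcal W^\circ$. Sums and products over $s$ run over $\partial T$.

For a function $g$ of the state, $g(tx)$ denotes its value at the last $k$ letters of $tx$, and $P_wg(t)=\sum_xw_{x|t}g(tx)$. The indicator that a state ends in $r$ is written $1_r$.

For an array $\nu=(\nu_{t,x})$, write $\nu_t=\sum_x\nu_{t,x}$. A block or a context in place of $t$ means a sum over its states. Call $\nu$ *balanced* if its entries sum to 1 and

$$\sum_{t,x}\nu_{t,x}\,g(tx)=\sum_t\nu_t\,g(t)\quad\text{for all }g.$$

The stationary distribution $\mu(w)$ of a state and the next letter is balanced.

Fix an initial state, and let $p(x^n|w)$ be the probability of $x^n$. Let $\tau_{t,x}$ count the occurrences of $x$ at state $t$. Every limit point of $\tau/n$ is balanced. The maximum likelihood estimate (MLE) in $\mathcal U$ is $\hat u_{x|s}=\tau_{s,x}/\tau_s$.

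The Fisher information is block diagonal, with blocks $\mu_s(u)(\delta_{xy}/u_{x|s}+1/u_{0|s})$. At $\hat u$, the matrix $\hat J$ has the same form with $\tau_s/n$ in place of $\mu_s$. Hence

$$|J(u)|^{1/2}=\sigma(u)\prod_s\mu_s(u)^{D/2},\qquad\sigma(u)=\prod_{s,x}u_{x|s}^{-1/2}.$$

Let $C_J=\int|J|^{1/2}du$, and let $\rho_J=|J|^{1/2}/C_J$ be the Jeffreys prior. Let $\rho_*$ be the product of Dirichlet$(1/4)$ priors on $\mathcal U$.

For a prior $\pi$ on $\mathcal W$, define

$$L_n(w)=\Big(\frac n{2\pi}\Big)^{d/2}\frac{p(x^n|w)}{p(x^n|\hat u)},\qquad R_n(\pi)=-\log\min_{x^n}\int L_n\,d\pi.$$

Thus $R_n$ is the worst case regret of the mixture minus the first term of (1). A sequence of priors $\pi_n$ is *asymptotically minimax* if $R_n(\pi_n)\to\log C_J$.

We need two standard estimates (compare [14]).

*Lemma 1:*

(a) If $\min_{s,x}\tau_{s,x}\to\infty$, then $\int L_n\sigma\,du\sim\prod_s(\tau_s/n)^{-D/2}$. Under the density proportional to $L_n\sigma$, each ratio $u_{x|s}/\hat u_{x|s}$ tends to 1 in probability.

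(b) There is $c>0$ such that, for all strings,

$$\int L_n\rho_*\,du\ge c\max_{s,x}\Big(\frac{n+1}{\tau_{s,x}+1}\Big)^{1/4}.$$

*Proof:* Both integrals are products of Dirichlet integrals, and Stirling's formula gives the first claim. Each $u_{x|s}$ has a beta distribution with mean $(1+o(1))\hat u_{x|s}$ and squared coefficient of variation at most $1/\tau_{s,x}$. This gives the second.

For (b), use $\Gamma(j+\alpha)\asymp j^je^{-j}(j+1)^{\alpha-1/2}$ for integers $j\ge0$. The factor belonging to $s$ is then of order

$$\Big(\frac{n+1}{\tau_s+1}\Big)^{D/2}\prod_x\Big(\frac{\tau_s+1}{\tau_{s,x}+1}\Big)^{1/4}.$$

All these ratios are at least 1, and $D/2\ge1/4$. ∎

*Remark 1:* The lower bound in (1) holds for all codes and also follows from Lemma 1. The minimax regret is $\log\sum_{x^n}p(x^n|\hat u)$ [7]. This sum is $(n/2\pi)^{d/2}$ times the expectation of $(\int L_n\rho_Jdu)^{-1}$ under the Jeffreys mixture. That variable tends to $C_J$ almost surely, by the ergodic theorem and (a), so Fatou's lemma applies.

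## III. Mean Curvature of Tree Models

For $u\in\mathcal U^\circ$, define functions of the state by

$$f_u=\sum_s\Big(\frac{1_s}{\mu_s(u)}-1\Big),\qquad h_u=\sum_{j\ge0}P_u^jf_u.$$

Then $h_u$ is the solution of $(I-P_u)h_u=f_u$ with stationary mean zero. In particular, it is rational in $u$.

Let $\mathcal A$ be the space of arrays $a$ with $a_t=0$ for all $t$. Let $\mathcal A_\Pi$ be the subspace where also $a_{B,x}=0$ for every $B\in\Pi$ and every $x$. Abbreviate $\mathcal A_{\partial T}$ to $\mathcal A_T$. Write $\langle a,\xi\rangle=\sum a_{t,x}\xi_{t,x}$, and regard a function $g$ of the state as the array $g(tx)$.

*Lemma 2:* For $u\in\mathcal U^\circ$ and $a\in\mathcal A$, there is a unique balanced array $\nu=\nu[u,a]$, possibly with negative entries, such that $\nu_{t,x}=\nu_tu_{x|t}+a_{t,x}$. It is affine in $a$ and continuous in $u$. Moreover, $\nu[u,0]=\mu(u)$ and

$$\sum_s\Big(\frac{\nu_s}{\mu_s(u)}-1\Big)=\langle a,h_u\rangle.\tag{2}$$

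*Proof:* Balance means that $\sum_t\nu_t=1$ and $\sum_t\nu_t(g-P_ug)(t)=\langle a,g\rangle$ for all $g$. The kernel of $I-P_u$ consists of the constants, on which $\langle a,\cdot\rangle$ vanishes. Its range is complementary to the constants. So this linear system has exactly one solution. Taking $g=h_u$ gives (2). ∎

When $\nu[u,a]\ge0$, put

$$\Lambda(u,a)=\sigma(u)\prod_s\nu_s[u,a]^{D/2}.$$

Then $\Lambda(u,0)=|J(u)|^{1/2}$. From (2) and $\log y\le y-1$ we get

$$\log\frac{\Lambda(u,a)}{\Lambda(u,0)}\le\frac D2\langle a,h_u\rangle.\tag{3}$$

The two sides differ by $O(|a|^2)$ as $a\to0$, locally uniformly in $u$.

For $w\in\mathcal W^\circ$, define its projection $u(w)\in\mathcal U^\circ$ and its *displacement* $\xi(w)$ by

$$u(w)_{x|s}=\frac{\mu_{s,x}(w)}{\mu_s(w)},\qquad\xi(w)_{t,x}=\frac{w_{x|t}}{u(w)_{x|t}}-1.$$

The displacement belongs to

$$\mathcal N_w=\{\xi:(\mu_t(w)\,u(w)_{x|t}\,\xi_{t,x})\in\mathcal A_T\}.$$

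The pairing between $\mathcal A_T$ and $\mathcal N_w$ is nondegenerate. At $u\in\mathcal U^\circ$, the space $\mathcal N_u$ is the normal space of the model for the Fisher norm $\|\xi\|_u^2=\sum\mu_{t,x}(u)\xi_{t,x}^2$.

*Definition 1 (Mean Curvature):* The vector $H_u\in\mathcal N_u$ is determined by $\langle a,H_u\rangle=D\langle a,h_u\rangle$ for all $a\in\mathcal A_T$.

*Remark 2:* If $\tau/n\to\nu[u,a]$ with $a\in\mathcal A_T$, then (2) gives $\operatorname{tr}J^{-1}(\hat J-J)\to\langle a,H_u\rangle$. So $H_u$ is, up to sign, the trace of the exponential curvature.

Let $\mathcal F$ be the space of functions of the context in $\bar T$. Since $v\notin\bar T$ implies $vx\notin\bar T$, the $\bar T$-context of $t$ and the letter $x$ determine the $\bar T$-context of $tx$. Hence $P_u\mathcal F\subset\mathcal F$ and $h_u\in\mathcal F$. The next theorem shows that no two contexts of $\bar T$ can be merged.

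*Theorem 1:* Suppose the states $t,t'$ have the same context in $T$ and different contexts in $\bar T$. Then there are letters $x,x'$ such that the functional

$$\Delta g=g(tx)-g(tx')-g(t'x)+g(t'x')$$

satisfies $\Delta h_u\ne0$ for almost every $u$. In particular, if $T$ is not FSMX, then $H_u\neq0$ almost everywhere.

*Proof:* Note that $\Delta=\langle a,\cdot\rangle$ for some $a\in\mathcal A_T$. By rationality, it suffices to find one $u$ with $\Delta h_u\ne0$. We perturb a memoryless source in a way that leaves all context probabilities unchanged.

*Step 1: Memoryless sources.* Regard a positive distribution $q$ on $\mathcal X$ as a point of $\mathcal U^\circ$, and let $q(r)$ be the product probability of a string $r$. For $1\le|z|\le k$, put

$$G_z=\sum_{r\text{ a nonempty prefix of }z}\frac{1_r}{q(r)}.$$

These overlap sums are familiar from pattern waiting times [4]. Since $P_q1_{ry}=q(y)1_r$, we have $(I-P_q)G_z=1_z/q(z)-1$. Therefore

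$$h_q=\sum_sG_s+\text{constant}.\tag{4}$$

*Step 2: Choice of a node.* Let $v$ be the longest common postfix of $t$ and $t'$, preceded in them by letters $i\ne j$ respectively. Then $v\in\bar T\setminus T$. So $v$ is nonempty and is a proper prefix of an element of $T$.

There is a letter $x$ such that $vx\in\bar T$ and $vx$ is not a power of a single letter. This is clear unless $v=y^m$. In that case an element of $T$ beginning with $v$ cannot be a power of $y$, because $v\notin T$. It therefore contains $y^mx$ for some $x\ne y$. With this choice, $vx$ does not end in $v$.

Let $\omega$ be a longest element of $\bar T$ beginning with $vx$. Then $\omega\in T$, and $\omega y\notin\bar T$ for every letter $y$. Thus each $g\in\mathcal F$ has a single value $g(\omega y)$ on the states ending in $\omega y$.

*Step 3: Perturbation.* Choose any $x'\ne x$, and put

$$e(y)=\delta_{yx}-\delta_{yx'},\qquad\psi=\frac{1_{i\omega}}{q(i\omega)}-\frac{1_{j\omega}}{q(j\omega)}.$$

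Let $q_\epsilon$ emit $y$ at a state $r$ with probability $q(y)+\epsilon\psi(r)e(y)$. Because $\omega\in T$, we have $q_\epsilon\in\mathcal U^\circ$ for small $\epsilon$. For $g\in\mathcal F$,

$$P_{q_\epsilon}g=P_qg+\epsilon\,\big(g(\omega x)-g(\omega x')\big)\,\psi.$$

Since $\psi$ has mean zero under $\mu(q)$, the operator $P_{q_\epsilon}$ preserves the $\mu(q)$-mean on $\mathcal F$. Iterating it shows that $\mu(q_\epsilon)$ and $\mu(q)$ agree on $\mathcal F$. Hence $f_{q_\epsilon}=f_q$.

Differentiate $(I-P_{q_\epsilon})h_{q_\epsilon}=f_q$ at $\epsilon=0$. Using $(I-P_q)(G_{i\omega}-G_{j\omega})=\psi$, we obtain

$$\frac{d}{d\epsilon}\Delta h_{q_\epsilon}\Big|_{\epsilon=0}=A(q)B(q),$$

where

$$A(q)=h_q(\omega x)-h_q(\omega x'),\qquad B(q)=\Delta(G_{i\omega}-G_{j\omega}).$$

Both factors are rational in $q$. It remains to show that neither vanishes identically.

*Step 4: The factor $A$.* Let $r_y$ be the longest postfix of $\omega y$ that is a prefix of a context of $T$. It is nonempty, since $y$ followed by a longest element of $T$ is a context. No proper left extension of $\omega y$ is a prefix of a context, since $\omega y\notin\bar T$.

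Let the probability $\varepsilon$ of one letter tend to zero, with the others bounded below. All terms of $\sum_sG_s$ are nonnegative, so its value at $\omega y$ has exact order $\varepsilon^{-m}$, where $m$ counts that letter in $r_y$. If $A\equiv0$, then (4) shows that $r_x$ and $r_{x'}$ contain each letter equally often. They then have equal length, so they differ in their last letter and nowhere else. This is a contradiction.

*Step 5: The factor $B$.* Take $q$ uniform and put $N=D+1$. For a prefix $ry$ of $i\omega$ or $j\omega$,

$$\Delta\big(1_{ry}/q(ry)\big)=N^{|r|+1}\big(1_r(t)-1_r(t')\big)e(y).$$

The terms with $|r|\le|v|$ vanish. The prefixes $ivx$ and $jvx$ together contribute $2N^{|v|+2}$ to $B$. The terms with $|r|=|v|+2$ vanish because $vx$ does not end in $v$. All remaining terms are multiples of $N^{|v|+4}$. Since $N^2>2$, we get $B(q)\ne0$. ∎

## IV. Displacement Strategy for Smooth Families

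We first describe the strategy for i.i.d. data with the MLE restricted to a compact set.

Let $p(z|\theta)$ be positive densities indexed by an open set $\Theta\subset\mathbb R^d$. Assume that on each compact subset of $\Theta$, the Hessian $\hat J(\theta,z)$ of $-\log p(z|\theta)$ is bounded and continuous in $\theta$, both uniformly in $z$. Assume that $J(\theta)=E_\theta\hat J(\theta,z)$ is continuous and positive definite.

Let $K\subset\Theta$ be compact with positive volume, and let $K_n$ be its $n^{-1/4}$-neighborhood. For large $n$ and $\theta\in K_n$,

$$p_n(z|\theta)=p(z|\theta)\Big(1+\frac{\operatorname{tr}J(\theta)^{-1}\hat J(\theta,z)-d}{2n}\Big)$$

is a probability density. To first order, it is a single member of the tilted family of [9].

*Theorem 2:* Let $m_n$ be the mixture of $\prod_{i\le n}p_n(z_i|\theta)$ under the Jeffreys prior of the original family on $K_n$. On strings with $\hat\theta\in K$, its regret is at most

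$$\frac d2\log\frac n{2\pi}+\log\int_K|J|^{1/2}d\theta+o(1).$$

*Proof:* Given a sequence of strings, pass to a subsequence along which $\hat\theta\to\theta_0$ and $n^{-1}\sum_i\hat J(\hat\theta,z_i)\to Q$. The matrix $Q$ is positive semidefinite. Put $S=J(\theta_0)^{-1}Q$. For fixed $y$ and $\theta=\hat\theta+y/\sqrt n$,

$$\sum_i\log\frac{p_n(z_i|\theta)}{p(z_i|\hat\theta)}\to-\frac12y^{\mathsf T}Qy+\frac12(\operatorname{tr}S-d).$$

Fatou's lemma gives

$$\liminf\Big(\frac n{2\pi}\Big)^{d/2}\frac{m_n(z^n)}{p(z^n|\hat\theta)}\ge\frac{e^{(\operatorname{tr}S-d)/2}\,|S|^{-1/2}}{\int_K|J|^{1/2}d\theta},$$

where the right side is infinite if $S$ is singular. The numerator is at least 1, because $e^{\alpha-1}\ge\alpha$ for each eigenvalue $\alpha$ of $S$. ∎

## V. Minimax Strategy for Tree Models

For tree models we can treat all strings. For $u\in\mathcal U^\circ$ and $\beta\ge0$, define $u^\beta\in\mathcal W^\circ$ by

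$$u^\beta_{x|t}=\frac{u_{x|t}\,e^{\beta h_u(tx)}}{\sum_yu_{y|t}\,e^{\beta h_u(ty)}}.$$

Let $\mathcal U_\gamma$ consist of the $u\in\mathcal U$ whose entries are all at least $\gamma$.

*Lemma 3:* Let $u\in\mathcal U_\gamma$ and $M=k\gamma^{-2k}$. Then $|h_u|\le M$, and for every string,

$$\log\frac{p(x^n|u^\beta)}{p(x^n|u)}\ge n\beta\sum_s\Big(\frac{\tau_s}{n\mu_s(u)}-1\Big)-2\beta M-\frac{n\beta^2M^2}2.$$

*Proof:* Every entry of $P_u^k$ is at least $\gamma^k$. So $f_u$ has oscillation at most $\gamma^{-k}$, and $P_u^k$ contracts oscillations by a factor $1-\gamma^k$. Each $P_u^jf_u$ has mean zero, and summing gives $|h_u|\le M$.

Let $t_0,\dots,t_n$ be the states visited. By Hoeffding's lemma, the log likelihood ratio is at least

$$\beta\sum_{i=1}^n\big(h_u(t_i)-P_uh_u(t_{i-1})\big)-\frac{n\beta^2M^2}2.$$

The sum equals $\sum_{i=0}^{n-1}f_u(t_i)+h_u(t_n)-h_u(t_0)$. ∎

Fix $0<b<1/(20k)$ and put $\gamma_n=n^{-5b}$. Let $\rho_n$ be $\rho_J$ conditioned on $\mathcal U_{\gamma_n}$. The strategy is

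$$m_n(x^n)=(1-n^{-b})\int p\big(x^n|u^{D/(2n)}\big)\rho_n(u)\,du+n^{-b}\int p(x^n|u)\rho_*(u)\,du.\tag{5}$$

Both integrals are $d$-dimensional. The second is the boundary modification used in [8], [11].

*Theorem 3:* The priors of (5) are asymptotically minimax.

*Proof:* Suppose some $\tau_{s,x}$ is less than $2n\gamma_n$. By Lemma 1(b), the second term contributes at least a constant times $n^{b/4}$ to $\int L_nd\pi_n$.

Otherwise all counts tend to infinity and $\hat u\in\mathcal U_{2\gamma_n}$. On $\mathcal U_{\gamma_n}$, Lemma 3 applies with $M=o(\sqrt n)$. With $e^{y-1}\ge y$, it gives uniformly

$$L_n\big(u^{D/(2n)}\big)\prod_s\mu_s(u)^{D/2}\ge(1-o(1))\,L_n(u)\prod_s(\tau_s/n)^{D/2}.$$

Multiply by $\sigma(u)/C_J$ and integrate over $\mathcal U_{\gamma_n}$. By Lemma 1(a), the right side tends to $1/C_J$. Since $\rho_n\ge\rho_J$ on that set, the first term of (5) contributes at least $(1-o(1))/C_J$. ∎

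*Remark 3:* For $w=u^{D/(2n)}$ and $a\in\mathcal A_T$, we have $n\langle a,\log w\rangle=\langle a,H_u\rangle/2$ and $\langle a,\log u(w)\rangle=0$, with logarithms taken entrywise. Also $\xi(w)\in\mathcal N_w$ and $\xi(w)=O(1/n)$. Hence $n\xi(w)\to H_u/2$, locally uniformly in $u$.

## VI. Necessity of the FSM Closure

All our converse results rest on the following lemma. Like the arguments that use it, it also holds along subsequences.

*Lemma 4:* Suppose $\limsup R_n(\pi_n)\le\log C$. Let $V$ be open in $\mathcal W$ with closure in $\mathcal W^\circ$. Let $\varphi\ge0$ be continuous with compact support in $V$, and put $K=\mathcal U\cap\operatorname{supp}\varphi$.

Let $a\in\mathcal A_T$ satisfy $\nu[u,a]>0$ on $K$. Put $E_n(w)=e^{n\langle a,\log w\rangle}$, and suppose $\int_VE_nd\pi_n$ is bounded. Assume one of the following.

(i) $|a|$ is below a positive threshold depending only on $K$ and $V$.

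(ii) For some $\Pi$ refining $\partial T$, the priors are supported on $\mathcal W(\Pi)$ and $a\in\mathcal A_\Pi$.

Then

$$\liminf\int\varphi E_n\,d\pi_n\ge\frac1C\int_K\varphi(u)\Lambda(u,a)\,du.\tag{6}$$

*Proof:* We first construct, for each $u\in K$, a string $x^n(u)$ with $\tau=n\nu[u,a]+O(1)$, uniformly in $u$. The array $n\nu[u,a]$ is a circulation on the de Bruijn graph, so it is a nonnegative combination of simple cycles. Round the coefficients down and add one copy of every edge. Follow an Euler circuit from the initial state, and adjust its length by $O(1)$. Taking the first string that meets the resulting error bound makes the choice measurable.

Define

$$I_n(w)=\Big(\frac n{2\pi}\Big)^{d/2}\int_K\varphi(u)\Lambda(u,a)\frac{p(x^n(u)|w)}{p(x^n(u)|u)}\,du.$$

The denominator is at most the maximized likelihood, so

$$\int I_n\,d\pi_n\ge e^{-R_n(\pi_n)}\int_K\varphi(u)\Lambda(u,a)\,du.$$

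In case (i), let $\Pi$ be the partition into single states. It suffices to prove that $I_n\to0$ uniformly on $\mathcal W(\Pi)\setminus V$, and that $I_n\le(\varphi+o(1))E_n$ uniformly on $V$.

*Outside $V$.* Let $\hat w$ be the MLE in $\mathcal W(\Pi)$ for $x^n(u)$. Then $|\hat w-u|$ is $O(|a|+1/n)$ in case (i), and $O(1/n)$ in case (ii). Write $KL$ for Kullback-Leibler divergence. For $w\in\mathcal W(\Pi)$, Pinsker's inequality gives

$$\log\frac{p(x^n(u)|w)}{p(x^n(u)|u)}=\sum_{B\in\Pi}\tau_B\big(KL(\hat w_B|u_B)-KL(\hat w_B|w_B)\big)\le n\big(c_1|\hat w-u|^2-c_2|\hat w-w|^2\big).$$

The positive constants are uniform over $u\in K$ and, in case (i), over small $a$. Since $K$ has positive distance from the complement of $V$, the right side is at most $-c_3n$ for $w\notin V$ and large $n$.

*Inside $V$.* Since $\langle a,\log u\rangle=0$,

$$\log\frac{p(x^n(u)|w)}{p(x^n(u)|u)}=\log E_n(w)-n\sum_t\nu_t[u,a]\,KL(u_t|w_t)+O(|u-w|).$$

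Let $w_n\in V$ converge to $w$. The region $|u-w_n|>n^{-1/4}$ contributes $o(1)$ to $I_n(w_n)/E_n(w_n)$. The remaining region is eventually empty unless $w\in K$. If $w\in K$, then on that region

$$\sum_t\nu_t[u,a]\,KL(u_t|w_{n,t})=\frac{1+o(1)}2\sum_{t,x}\nu_t[w,a]\frac{(u_{x|t}-w_{n,x|t})^2}{w_{x|t}}.$$

Half the last sum is a nonnegative quadratic polynomial in $u$, whose Hessian has determinant $\Lambda(w,a)^2$. Gaussian integration gives $\limsup I_n(w_n)/E_n(w_n)\le\varphi(w)$. Compactness makes the bound uniform. ∎

*Corollary 1:* Asymptotically minimax priors converge weakly to $\rho_J$.

*Proof:* By (6) with $a=0$, every weak limit point dominates $\rho_J$. Both are probability measures. ∎

For $\Pi$ refining $\partial T$, define

$$\Lambda_\Pi(u)=\max\{\Lambda(u,a):a\in\mathcal A_\Pi,\ \nu[u,a]\ge0\},\qquad C_\Pi=\int\Lambda_\Pi(u)\,du.$$

The integral is finite because $\Lambda_\Pi\le\sigma$. Replacing $a$ by $(1-\epsilon)a$ shows that the supremum is unchanged if we require $\nu[u,a]>0$. Hence $\Lambda_\Pi$ is lower semicontinuous on $\mathcal U^\circ$.

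*Theorem 4:* If $\Pi$ refines $\partial T$, the least worst case regret of a mixture over $\mathcal W(\Pi)$, relative to the target $\mathcal U$, is

$$\frac d2\log\frac n{2\pi}+\log C_\Pi+o(1).$$

For an arbitrary partition $\Pi$, the model $\mathcal W(\Pi)$ carries asymptotically minimax priors iff $\Pi$ refines $\partial\bar T$. In particular, the model of a tree $T'$ does so iff $T'\supset\bar T$.

*Proof: Lower bound.* Suppose that along a subsequence, priors on $\mathcal W(\Pi)$ satisfy $R_n(\pi_n)\le\log C$ and converge weakly to $\pi$. For $a\in\mathcal A_\Pi$, we have $E_n=1$ on $\mathcal W(\Pi)\cap\mathcal W^\circ$.

In (6), let $\varphi$ decrease to the indicator of a compact subset of $\{u\in\mathcal U^\circ:\nu[u,a]>0\}$. It follows that $\pi$ dominates $C^{-1}\Lambda(u,a)du$ on that set. Taking a countable dense set of $a$ shows that $\pi$ dominates $C^{-1}\Lambda_\Pi du$. Thus $C\ge C_\Pi$.

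*Upper bound.* Give weight $1-2\eta$ to $\Lambda_\Pi/C_\Pi$, weight $\eta$ to $\rho_*$, and weight $\eta$ to the product Dirichlet$(1/4)$ prior on $\mathcal W(\Pi)$. It suffices to bound $\int L_nd\pi$ along sequences of strings with $\tau/n\to\nu$.

If some $\nu_{s,x}$ is zero, the contribution of $\rho_*$ tends to infinity by Lemma 1(b). Otherwise $\hat u\to u\in\mathcal U^\circ$, and $\nu=\nu[u,a]$ for some $a\in\mathcal A_T$.

If $a\in\mathcal A_\Pi$, use Lemma 1(a) and lower semicontinuity. The first contribution has lower limit at least

$$\frac{1-2\eta}{C_\Pi}\,\frac{\Lambda_\Pi(u)}{\Lambda(u,a)}\ge\frac{1-2\eta}{C_\Pi}.$$

If $a\notin\mathcal A_\Pi$, some block $B$ has $\nu_B>0$ and a limiting conditional distribution different from $u_B$. The maximum likelihood over $\mathcal W(\Pi)$ then exceeds $p(x^n|\hat u)$ by an exponential factor. The Dirichlet mixture loses only a polynomial factor, as in Lemma 1(b), so the third contribution tends to infinity. Now let $\eta\to0$.

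*Minimaxity.* Suppose $\Pi$ refines $\partial\bar T$. Then $h_u(tx)$ depends on $t$ only through its block, so $\langle a,h_u\rangle=0$ on $\mathcal A_\Pi$. By (3), $C_\Pi=C_J$.

Suppose $\Pi$ refines $\partial T$ but not $\partial\bar T$. Some block contains states $t,t'$ as in Theorem 1, and $\Delta=\langle a,\cdot\rangle$ with $a\in\mathcal A_\Pi$. Since (3) is exact to first order, for almost every $u$ a small positive or negative multiple of $a$ increases $\Lambda$. Hence $C_\Pi>C_J$.

Finally, if $\Pi$ does not refine $\partial T$, the closed set $\mathcal W(\Pi)$ does not contain the support of $\rho_J$. Corollary 1 excludes this case. ∎

*Example 2:* Let $D=1$ and $T=\{\lambda,0,10\}$, the non-FSMX tree of [8]. Put $\alpha=u_{0|1}$, and let $z$ be the conditional frequency of 0 after 01. Balance gives

$$(\nu_1,\nu_{010},\nu_{110},\nu_{00})\propto\big(1,\ \alpha z,\ \alpha(1-z),\ \kappa(z)\big),\qquad\kappa(z)=\alpha\,\frac{zu_{0|010}+(1-z)u_{0|110}}{u_{1|00}}.$$

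The best constant term for a prior on the model itself is therefore

$$\log\int\sigma(u)\max_{\max(0,\,2-1/\alpha)\le z\le1}\frac{\alpha\sqrt{z(1-z)\kappa(z)}}{(1+\alpha+\kappa(z))^2}\,du.$$

The minimax constant is obtained by setting $z=\alpha$ instead of maximizing.

## VII. Necessity of the Displacement

*Theorem 5:* Let $\pi_n$ be asymptotically minimax, and let $V$ be open in $\mathcal W$ with closure in $\mathcal W^\circ$.

(a) Suppose $n\xi(w)$ is bounded on $V\cap\operatorname{supp}\pi_n$, uniformly in $n$. Then for every continuous $\varphi$ with compact support in $V$,

$$\int\varphi(w)\,n\xi(w)\,\pi_n(dw)\to\frac12\int\varphi(u)H_u\,\rho_J(u)\,du.$$

(b) Without that assumption, for every $u\in V\cap\mathcal U$,

$$\liminf_{n\to\infty}\ n\sup_{w\in V\cap\operatorname{supp}\pi_n}\|\xi(w)\|_u\ge\frac12\|H_u\|_u.$$

By Remark 3, strategy (5) attains the bound in (b) as $V$ shrinks to $u$.

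*Proof:* (a) Let $\varphi\ge0$ and let $a\in\mathcal A_T$ be small. On $V\cap\operatorname{supp}\pi_n$,

$$E_n=e^{n\langle a,\log(1+\xi)\rangle}=1+\langle a,n\xi\rangle+O(|a|^2)+o(1).$$

Insert this in (6), expand $\Lambda(u,a)$ to first order, and use Corollary 1. This gives

$$\liminf\int\varphi\,\langle a,n\xi\rangle\,d\pi_n\ge\frac12\int\varphi\,\langle a,H_u\rangle\,\rho_J\,du-O(|a|^2).$$

Replace $a$ by $\pm\epsilon a$, divide by $\epsilon$, and let $\epsilon\to0$. We obtain

$$\int\varphi\,\langle a,n\xi\rangle\,d\pi_n\to\frac12\int\varphi\,\langle a,H_u\rangle\,\rho_J\,du.\tag{7}$$

By linearity, (7) holds for all $a\in\mathcal A_T$ and for signed $\varphi$.

Take a basis $a^j$ of $\mathcal A_T$. Its dual basis $e^j(w)$ in $\mathcal N_w$ is continuous in $w$, and every $\xi\in\mathcal N_w$ equals $\sum_j\langle a^j,\xi\rangle e^j(w)$. Apply (7) to $a^j$ and the coordinates of $\varphi e^j$, and sum over $j$.

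(b) Suppose the quantity on the left is at most $r<\|H_u\|_u/2$ along a subsequence. Apply (a) along it, with $\varphi\ge0$ supported near $u$ and $\int\varphi\rho_J\,du=1$. The resulting average of $H/2$ has norm at most $r$. Shrinking the support contradicts the continuity of $H$. ∎

The strategies of [8], [9] keep almost all their mass on the model. Such priors must reach farther out.

*Theorem 6:* Suppose $T$ is not FSMX. Let $0<\epsilon_n\to0$ and $0<\delta_n\le1$. There are asymptotically minimax priors supported within Euclidean distance $\delta_n$ of $\mathcal U$, and giving mass at most $\epsilon_n$ to $\mathcal W\setminus\mathcal U$, iff

$$\log(1/\epsilon_n)=o(n\delta_n).$$

*Proof: Necessity.* Suppose $n\delta_n\le c_1\log(1/\epsilon_n)$ along a subsequence. By Theorem 1, choose $u_0$ and $a_0\in\mathcal A_T$ with $\langle a_0,h_{u_0}\rangle>0$. Choose $V$ and $\varphi$ concentrated near $u_0$. For all small positive multiples $a$ of $a_0$,

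$$\int\varphi(u)\Lambda(u,a)\,du>\int\varphi(u)\Lambda(u,0)\,du.$$

The smooth function $\langle a,\log w\rangle$ vanishes on $\mathcal U^\circ$. It is therefore at most $c_2|a|\delta_n$ on $V\cap\operatorname{supp}\pi_n$. For small $a$,

$$\int_{V\setminus\mathcal U}E_n\,d\pi_n\le\epsilon_n^{\,1-c_1c_2|a|}\to0.$$

By Corollary 1, $\int\varphi E_nd\pi_n\to C_J^{-1}\int\varphi(u)\Lambda(u,0)du$. This contradicts (6).

*Sufficiency.* Choose $\beta_n=o(\delta_n)$ with $\log(1/\epsilon_n)=o(n\beta_n)$. Fix a small $\eta>0$ and put $\gamma=\eta^5$. Give weight $1-\eta-\epsilon_n$ to $\rho_J$ and weight $\eta$ to $\rho_*$. Give weight $\epsilon_n$ to the law of $u^{\beta_n}$, where $u$ has density proportional to $\sigma$ on $\mathcal U_\gamma$. The support condition holds for large $n$.

Consider strings with $\tau/n\to\nu$. If some $\nu_{s,x}<2\gamma$, then by Lemma 1(b) the prior $\rho_*$ contributes at least a constant times $\eta^{-1/4}$. This exceeds $1/C_J$ for small $\eta$. Otherwise $\hat u\to u\in\mathcal U_{2\gamma}$.

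If $\sum_s\nu_s/\mu_s(u)\le\ell$, then $\prod_s\nu_s\le\prod_s\mu_s(u)$. By Lemma 1(a), the Jeffreys term contributes at least $(1-\eta)/C_J$ in the limit.

If the sum exceeds $\ell$, Lemma 3 gives a likelihood gain of at least $e^{cn\beta_n}$ on a neighborhood of $u$, for some $c>0$. By Lemma 1(a), the third term contributes at least a constant times $\epsilon_ne^{cn\beta_n}$, which tends to infinity. Letting $\eta\to0$ slowly with $n$ completes the proof. ∎

## VIII. Discussion

The use of the FSM closure in [8] is optimal among all models defined by tying states. In Example 1, a target with $2m+2$ parameters thus requires a model with $(m+1)^2+1$. Within that model, however, the prior needs only the one direction $H_u$ at each point. With outside mass $n^{-b}$, as in [8], Theorem 6 shows that distance $\delta_n$ suffices exactly when $n\delta_n/\log n\to\infty$.

Our priors depend on $n$. The converse results concern priors on Markov sources of an arbitrary but fixed order, and do not cover orders that grow with $n$. For general smooth families we have proved only achievability, under a boundedness assumption on the Hessian.
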